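# A Short Power Series Proof of Zero Unique Information in Poisson Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate Partial Information Decomposition (PID) splits the information that two observations carry about a message into unique, redundant, and synergistic parts. Evaluating it usually requires an optimization over distributions. Goswami, Merkley, and Grover showed that, for a multivariate Poisson system, simple inequalities between the rates force one unique information term to vanish, which determines the whole decomposition. Their proof reconstructs the hidden Poisson generators of one observation, thins them, and reassembles them into the other. In this work, we prove the same theorem by reading the required channel off the Taylor coefficients of one function. A single identity shows both that the channel has the right output and that it is normalized. As a by-product, we obtain an exact condition for such a channel to exist whenever the support of the message has a finite accumulation point.

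## I. Introduction

Partial Information Decomposition (PID) [1] asks how much of the information that $Y$ and $Z$ carry about a message $M$ is unique to one of them, common to both, or available only from the pair. The measure of Bertschinger et al. [2] defines unique information (UI) through a minimization over joint distributions, so explicit solutions are valuable. Barrett [3] found one for Gaussian systems with a scalar message, where one UI term is always zero.

Goswami, Merkley, and Grover [4, Theorem 1] proved a counterpart for multivariate Poisson observations, by finding a Markov chain $M\to\mathbf Y\to\mathbf Z$ with the prescribed pairwise marginals. Goswami and Merkley [5] later extended this approach to stable and convolution-closed families. The proof in [4] builds the longer chain
$$M\to\mathbf Y\to\mathbf Y^g\to\mathbf Z^g\to\mathbf Z,$$
where $\mathbf Y^g$ and $\mathbf Z^g$ list the hidden Poisson variables that generate the observations. It needs three facts:

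1. The law of $\mathbf Y^g$ given $\mathbf Y$ does not involve $M$ [4, Lemma 2].
2. Generators of one order can be pooled and multinomially thinned into independent Poisson variables [4, Lemma 5].
3. These thinnings can be combined across orders [4, Lemma 3].

In this work, we prove the theorem under the same hypotheses without any of these three steps. We observe that $P(\mathbf Z=\mathbf z\mid M=m)$ is a nonnegative combination of the probabilities of the total count of $\mathbf Y$, with weights that do not depend on $m$. These weights are the channel from $\mathbf Y$ to $\mathbf Z$.

The ingredients have precedents. The form of the p.m.f. in Lemma 1 is that of a power series distribution [6]. It also occurs inside the proof of [4, Lemma 2], and we derive it afresh. Matching coefficients is the classical way to find unbiased estimators in such families [7]. The resulting channel has the convolution form used in damage models [8], and it can be interpreted as generalized data thinning [9]. Our contribution is the direct proof of the theorem of [4], which assumes no result from these works.

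## II. Background

### A. Definitions and Notations

**Notation:** We write $[d]=\{1,\dots,d\}$ and $\mathbb N_0=\{0,1,2,\dots\}$, and we set $0^0=1$. The total count of $\mathbf k\in\mathbb N_0^d$ is $|\mathbf k|=k_1+\dots+k_d$. A set $S\subseteq[d]$ has size $|S|$ and indicator vector $\mathbf e_S$. We shorten $P(\mathbf Y=\mathbf y\mid M=m)$ to $P(\mathbf y\mid m)$, and similarly for $\mathbf Z$.

**Multivariate Poisson Distribution:** Let $1\le d'\le d$. For each $S\subseteq[d]$ with $1\le|S|\le d'$, take an independent *generator* $N_S\sim\mathrm{Poisson}(\lambda_S)$. The law of
$$\mathbf K=\sum_S N_S\,\mathbf e_S \tag{1}$$
is denoted $\mathrm{Poisson}(d,d',(\lambda_S))$. This is the distribution used in [4], with sets in place of increasing index tuples.

### B. PID Background

Let $\Delta_P$ be the set of joint laws $Q$ of $(M,Y,Z)$ that agree with $P$ on the pairs $(M,Y)$ and $(M,Z)$. Following [2],
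$$UI(M;Z\backslash Y)=\min_{Q\in\Delta_P} I_Q(M;Z\mid Y). \tag{2}$$
Conditional mutual information is nonnegative, and it is zero under a Markov chain $M\to Y\to Z$. So (2) vanishes whenever $\Delta_P$ contains such a chain. In that case, if $I(M;Y,Z)$ is finite, the redundancy is $I(M;Z)$, the other UI term is $I(M;Y)-I(M;Z)$, and the synergy is $I(M;Y,Z)-I(M;Y)$.

## III. Unique Information in the Poisson System

We recall the system in Sec. III-A and prove the theorem in Sec. III-B.

### A. Definition of the Poisson System

Let $M$ be a nonnegative random variable with an arbitrary law. Given $M=m$, let
$$\mathbf Y\sim\mathrm{Poisson}\big(d_1,d_1',(\gamma^{\mathbf Y}_S m^{|S|})\big),\qquad 
\mathbf Z\sim\mathrm{Poisson}\big(d_2,d_2',(\gamma^{\mathbf Z}_S m^{|S|})\big),$$
where the $\gamma$'s are positive constants. The total rates of the generators of $\mathbf Y$ and of $\mathbf Z$ are the polynomials
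$$A(m)=\sum_S\gamma_S^{\mathbf Y}m^{|S|},\qquad B(m)=\sum_S\gamma_S^{\mathbf Z}m^{|S|}.$$

### B. UI in the Poisson System

The hypothesis of the theorem says that $A-B$ has nonnegative coefficients. The same is then true of $e^{A-B}$, and we build the channel from its coefficients.

The only preparation is Lemma 1, which records how the probabilities depend on $m$. It holds because each unit of $N_S$ adds $|S|$ to the total count and contributes a factor $m^{|S|}$ to the probability.

**Lemma 1.** *There are positive constants $\alpha_n$ and $g(\mathbf z)$ such that, for all $m\ge0$, $n\in\mathbb N_0$, and $\mathbf z\in\mathbb N_0^{d_2}$,*
$$P(|\mathbf Y|=n\mid m)=\alpha_n\,m^n e^{-A(m)},\qquad P(\mathbf z\mid m)=g(\mathbf z)\,m^{|\mathbf z|}e^{-B(m)}. \tag{3}$$

*Proof.* See Appendix A. ∎

We now state and prove the main theorem of [4].

**Theorem 1.** *In the system of Sec. III-A, suppose that $d_1'\ge d_2'$ and*
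$$\sum_{S\subseteq[d_1],\,|S|=j}\gamma_S^{\mathbf Y}\ \ge\sum_{S\subseteq[d_2],\,|S|=j}\gamma_S^{\mathbf Z}\qquad\text{for all } j\in[d_2']. \tag{4}$$
*Then $\Delta_P$ contains a Markov chain $M\to\mathbf Y\to\mathbf Z$, and hence $UI(M;\mathbf Z\backslash\mathbf Y)=0$.*

*Proof.* Expand
$$e^{A(m)-B(m)}=\sum_{k\ge0}c_k m^k, \tag{5}$$
and put $c_k=0$ for $k<0$. By hypothesis, the polynomial $A-B$ has nonnegative coefficients, so every $c_k\ge0$. Define
$$W_n(\mathbf z)=\frac{g(\mathbf z)\,c_{n-|\mathbf z|}}{\alpha_n}\ \ge 0. \tag{6}$$
By (3) and (5), for every $m\ge0$,
$$\sum_{n\ge0}P(|\mathbf Y|=n\mid m)\,W_n(\mathbf z)
=g(\mathbf z)\,e^{-A(m)}\sum_{n\ge0}c_{n-|\mathbf z|}\,m^n
=g(\mathbf z)\,m^{|\mathbf z|}e^{-B(m)}
=P(\mathbf z\mid m). \tag{7}$$

Sum (7) over $\mathbf z$ and multiply by $e^{A(m)}$. All terms are nonnegative, so we may exchange the sums to get
$$\sum_{n\ge0}\alpha_n m^n\sum_{\mathbf z}W_n(\mathbf z)=e^{A(m)}=\sum_{n\ge0}\alpha_n m^n\qquad\text{for all } m\ge0.$$
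The last equality holds because the law of $|\mathbf Y|$ in (3) has total mass one. Comparing coefficients gives $\sum_{\mathbf z}W_n(\mathbf z)=1$, so each $W_n$ is a p.m.f.

Now draw $(M,\mathbf Y)$ from $P$, and then draw $\mathbf Z$ from $W_{|\mathbf Y|}$. This is a Markov chain $M\to\mathbf Y\to\mathbf Z$. Its $(M,\mathbf Y)$ marginal is correct by construction, and its $(M,\mathbf Z)$ marginal is correct by (7). It therefore lies in $\Delta_P$, and (2) is zero. ∎

The conditional laws in (3) are defined for every $m\ge0$, whatever values $M$ takes. Comparing coefficients therefore places no restriction on the law of $M$, which may have finite support or an atom at zero.

The hypotheses were used only to ensure that $c_k\ge0$. For a wide class of messages, including all those with a density, this weaker condition is also necessary. The criterion is in the spirit of the factorization of experiments studied by Ehm and Müller [10].

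**Corollary 1.** *In the system of Sec. III-A, suppose that the support of $M$ has a finite accumulation point. Then $\Delta_P$ contains a Markov chain $M\to\mathbf Y\to\mathbf Z$ if and only if every coefficient $c_k$ in (5) is nonnegative.*

*Proof.* See Appendix B, which also shows that this condition is strictly weaker than (4). ∎

## IV. Unique Information in the Multinomial System

The total count also settles the companion result [4, Theorem 2]. Here $M$ takes values in $\mathbb N_0$ and, given $M=m$, we have $Y\sim\mathrm{Multinomial}(m,\mathbf p)$ and $Z\sim\mathrm{Multinomial}(m,\mathbf q)$.

**Theorem 2.** *In the multinomial system, $\Delta_P$ contains a Markov chain $M\to Y\to Z$, and hence $UI(M;Z\backslash Y)=0$.*

*Proof.* Since $|Y|=M$, it suffices to draw $Z$ from $\mathrm{Multinomial}(|Y|,\mathbf q)$. ∎

The statement in [4] assumes $\min_i q_i\ge\min_i p_i$. This is unnecessary for the system as defined there, because the counts of all classes are observed.

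## V. Discussion and Limitations

The whole proof of Theorem 1 consists of the p.m.f. formula (3), the identity (7), and a comparison of coefficients. The generators are used only to write down (3). We never condition on them or sample them, we treat all orders of dependence at once, and we use neither the thinning nor the superposition property of Poisson variables. The channel (6) is explicit and depends on $\mathbf Y$ only through its total count.

Like the proof in [4], ours concerns a scalar message and relies on generators of order $j$ having rates proportional to $M^j$. It does not evaluate the UI terms when $\Delta_P$ contains no Markov chain in either direction. The necessity part of Corollary 1 does not cover messages with finite support.

## Appendix A: Proof of Lemma 1

Given $M=m$, the generators of $\mathbf Z$ take the values $(n_S)$ with probability
$$e^{-B(m)}\;m^{\sum_S|S|\,n_S}\;\prod_S\frac{(\gamma_S^{\mathbf Z})^{n_S}}{n_S!}.$$
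If $\sum_S n_S\mathbf e_S=\mathbf z$, then the exponent of $m$ is $|\mathbf z|$. Summing over these finitely many $(n_S)$ gives the second formula in (3). We have $g(\mathbf z)>0$ because the singleton generators alone can produce $\mathbf z$. The same formula for $\mathbf Y$, summed over all $\mathbf y$ with $|\mathbf y|=n$, gives the first. ∎

## Appendix B: Proof of Corollary 1

This appendix is not needed for Theorem 1.

If all $c_k\ge0$, the proof of Theorem 1 applies unchanged. Conversely, let $Q\in\Delta_P$ be a Markov chain $M\to\mathbf Y\to\mathbf Z$, and put $\kappa(\mathbf y)=Q(\mathbf Z=\mathbf 0\mid\mathbf Y=\mathbf y)\in[0,1]$. As in Appendix A, write $P(\mathbf y\mid m)=f(\mathbf y)\,m^{|\mathbf y|}e^{-A(m)}$ with $f>0$. For almost every $m$ under the law of $M$,
$$e^{-B(m)}=P(\mathbf Z=\mathbf 0\mid m)=\sum_{\mathbf y}\kappa(\mathbf y)\,P(\mathbf y\mid m).$$
Multiplying by $e^{A(m)}$ gives
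$$e^{A(m)-B(m)}=\sum_{n\ge0}\beta_n m^n,\qquad \beta_n=\sum_{|\mathbf y|=n}\kappa(\mathbf y)f(\mathbf y)\in[0,\alpha_n].$$
Both sides are entire functions of $m$, since $\sum_n\alpha_nm^n$ converges everywhere. By continuity they agree on the support of $M$. That set has an accumulation point, so the identity theorem gives $c_n=\beta_n\ge0$ for all $n$. ∎

**Example.** Take $d_1=d_1'=4$ and $d_2=d_2'=2$, and choose positive constants $\gamma$ such that
$$A(m)=3m+m^2+2m^3+2m^4,\qquad B(m)=m+2m^2.$$
Condition (4) fails at $j=2$. With $D=A-B$, the function $u=e^{D}$ satisfies
$$u''=\big(D''+(D')^2\big)u=(2+4m+52m^2+8m^3+4m^4+96m^5+64m^6)\,u.$$
Thus $(k+2)(k+1)c_{k+2}$ is a nonnegative combination of $c_0,\dots,c_k$. Since $c_0=1$ and $c_1=2$, induction gives $c_k\ge0$ for all $k$. The channel (6) is therefore valid, and $UI(M;\mathbf Z\backslash\mathbf Y)=0$ for every law of $M$.
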